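# FLAT SUMS OF DISTANCE FUNCTIONS, METRIC INEQUALITY AND EPICYCLOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Théra showed that, in an Asplund space, the metric inequality fails at a boundary point of an intersection of closed sets if the Fréchet subgradients of the sum of their distance functions tend to zero there. We ask whether this can ever happen. It cannot on the line, or for semialgebraic sets in Euclidean space, but it does for two sets in every Hilbert space of dimension at least two. For two sets in the Euclidean plane, we determine all the continuous, positive, homogeneous leading terms that such a sum can have. The degree is $(j+2)^2/(4j+4)$ for an integer $j\ge1$, the level curves are epicycloids with $j$ cusps, and every $j$ occurs.

*Mathematics Subject Classification.* 49J52, 35J94.

*Key words and phrases.* Metric inequality, distance function, bisector, infinity Laplacian.

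## 1. Introduction

Let $S_1,\dots,S_n$ be closed subsets of an Asplund space $X$, and let $x_0$ be a boundary point of their intersection $S$. Put
$$\varphi:=d_{S_1}+\dots+d_{S_n}.$$
The *metric inequality* at $x_0$ requires that $d_S\le a\varphi$ near $x_0$ for some $a>0$. Ngai and Théra [10, Corollary 3.2] gave two tests for it. It holds if the Fréchet subgradients of $\varphi$ at nearby points outside $S$ stay away from zero. It fails if
$$(\mathfrak F)\qquad \lim_{\delta\downarrow0}\ \sup\{\|x^*\|:\ x^*\in\partial^F\varphi(x),\ x\in B(x_0,\delta)\setminus S\}=0 .$$

Sufficient conditions of the first kind have been studied extensively [6], [9], and the criteria of [10] are recalled in [12]. We know of no family of sets in the literature that satisfies $(\mathfrak F)$. Two tangent discs violate the metric inequality, but do not satisfy $(\mathfrak F)$. Many equally spaced rays, assigned alternately to $S_1$ and $S_2$, make the gradient of $\varphi$ small, but it does not tend to zero. The difficulty is that the kink of one distance function along its set has to be cancelled by a ridge of another in exactly the same place.

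Our purpose is to decide whether $(\mathfrak F)$ can hold and, for two sets in the plane, to find the possible leading terms of $\varphi$. For an integer $j\ge1$, let
$$q_j:=\frac{(j+2)^2}{4(j+1)}\qquad\Big(=\frac98,\ \frac43,\ \frac{25}{16},\ \frac95,\dots\Big).$$
Let $\rho_j$ be the positively homogeneous function of degree one which equals $1$ on the epicycloid $t\mapsto\big((j+1)e^{it}-e^{i(j+1)t}\big)/j$.

We construct two compact subsets of the Euclidean plane which meet only at $0$, satisfy $(\mathfrak F)$ there, and have $\varphi/\rho_j^{q_j}\to1$. They lift to every Hilbert space of dimension at least two. Conversely, if two closed subsets of the Euclidean plane satisfy $(\mathfrak F)$ at $0$, and $\varphi$ is asymptotic to a continuous homogeneous function which is positive off $0$, then that function is one of the $\rho_j^{q_j}$, up to a rotation and a constant factor.

Our sets are infinite families of curves, each equidistant from its two neighbours. Finite families of this kind are the distance sectors of Asano, Matoušek and Tokuyama [3], and we borrow the monotone fixed point method used for them by Imai et al. [7]. Near the origin our curves follow the level lines of Aronsson's singular solutions of the infinity Laplace equation [2]. The barriers which force this rest on a device of Armstrong and Smart [1]. The converse uses Savin's regularity theorem [11].

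Section 2 treats two cases where $(\mathfrak F)$ is impossible and presents Aronsson's functions. The curves are built in Section 3 and estimated in Section 4. The converse occupies the final section.

## 2. Basic definitions and model functions

We say that the sets are *flat* at the boundary point $x_0$ of $S$ if the Lipschitz constant of $\varphi$ on $B(x_0,\delta)$ tends to $0$ with $\delta$. Flatness implies $(\mathfrak F)$. In finite dimensions the two are equivalent, by Rademacher's theorem and because $\varphi$ is minimal on $S$.

**Proposition 2.1** *Finitely many closed sets are never flat at a point if (i) they lie in $\mathbb R$, or (ii) they are semialgebraic subsets of the Euclidean space $\mathbb R^d$.*

*Proof.* (i) The derivative of $\varphi$ is an integer almost everywhere. Flatness would therefore give $\varphi=0$ near $x_0$, and $x_0$ would be interior to $S$.

(ii) The set $Y=\bigcup_l\partial S_l$ and its tangent cone at $x_0$ have dimension less than $d$. Hence some truncated open convex cone with vertex $x_0$ misses $Y$. Under flatness each $S_l$ meets this cone, and so contains it. Thus every ball about $x_0$ contains a segment from an interior point of $S$ to a point outside $S$.

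A generic such segment meets $Y$ only transversally, at points near which $Y$ is a smooth hypersurface. Near the point where it first leaves $S$, on the outer side of $Y$, the function $\varphi$ is a positive integer multiple of $d_Y$. This contradicts flatness. □

From now on the plane is Euclidean and is identified with $\mathbb C$. We write $x=re^{i\theta}$, and $D(x,t)$ denotes a closed disc. The next lemma is a form of comparison with cones [5].

**Lemma 2.2** *On an open set, let $v$ be locally Lipschitz, let $h>0$ be continuous, and let $|\nabla v|\le1/h$ almost everywhere. Suppose that, for each $y$ and all small $s>0$,*
$$\max_{D(y,s)}v\ge v(y)+s/h(y),\qquad \min_{D(y,s)}v\le v(y)-s/h(y).$$
*Then $\max_{D(c,t)}v$ is convex in $t$ and $\min_{D(c,t)}v$ is concave in $t$, as long as the disc stays in the domain.*

*Proof.* Let $M(t)=\max_{D(c,t)}v$. If $M$ is not convex, it exceeds one of its chords $\ell$. Let $t$ be the largest maximizer of $M-\ell$ between the ends of the chord, and let $y\in D(c,t)$ satisfy $v(y)=M(t)$. From $M(t-s)\ge M(t)-s/h(y)-o(s)$ we get $\ell'\le1/h(y)$. Then $M(t+s)\ge M(t)+\ell's$, contrary to the choice of $t$. For the minimum, consider $-v$. □

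For $q>1$, put $\beta=q-1$, $\kappa=\sqrt{\beta/q}$, $\omega=\pi/\kappa-\pi$, and
$$z(\psi):=e^{i\psi}\big(\cos\kappa\psi-i\kappa^{-1}\sin\kappa\psi\big).$$
If $\theta(\psi)$ is the continuous argument of $z$ with $\theta(0)=0$, then
$$z'=\frac\kappa\beta\sin(\kappa\psi)\,e^{i\psi},\qquad |z|^2=\frac1{\kappa^2}-\frac{\cos^2\kappa\psi}\beta\ge1,\qquad \theta'=\frac{\sin^2\kappa\psi}{\beta|z|^2}.\tag{2.1}$$
We call $z([0,\pi/\kappa])$ the *arch*. It subtends the angle $\omega$, and $|z|=1$ only at its ends. We have $\omega=2\pi/j$ exactly when $q=q_j$. In that case $z$ is the epicycloid of the introduction, with $t=(1-\kappa)\psi$.

In the sector $|\theta|<\omega$ of the universal cover of $\mathbb C\setminus\{0\}$, each point has a unique expression $x=\rho z(\psi)$ with $|\psi|<\pi/\kappa$, and $\kappa r\le\rho\le r$. Aronsson's function [2] is
$$U_q(x):=\beta^{-1}\rho^{-\beta}\cos\kappa\psi=:r^{-\beta}G(q,\theta).$$

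**Lemma 2.3** *(i) The functions $\psi$, $\rho/r$ and $G$ are smooth in $(q,\theta^{1/3})$. The function $U_q$ is $C^1$, and its gradient $-\rho^{-q}e^{i\psi}$ is locally $\frac13$-Hölder.*

*(ii) $U_q$ has the sign of $\omega/2-|\theta|$. On the rays $|\theta|=\omega/2$ one has $\partial_qG<0$.*

*(iii) $U_q$ satisfies the conclusion of Lemma 2.2.*

*(iv) For $|\theta|<\omega/2$, the function $U_q^{-1/\beta}$ is locally convex, and its level curves contain no segment.*

*Proof.* (i) By (2.1), $\theta^{1/3}$ is smooth in $(q,\psi)$ and has positive derivative in $\psi$. Differentiating in $\rho$ and $\psi$ gives the gradient formula for $\theta\ne0$, and it extends by continuity.

(ii) We have $\theta(\pi/2\kappa)=\omega/2$, which gives the sign. Now differentiate $G(q,\omega(q)/2)=0$, using $\omega'(q)<0$ and $\partial_\theta G<0$ there. The other ray follows by symmetry.

(iii) Take $h=\rho^q$. Along the curves $\rho=\text{const}$, the function $U_q$ changes at the rate $1/h$ per unit length. This gives both hypotheses of Lemma 2.2 off the ray $\theta=0$, and the second one on that ray. For the first one on that ray, move towards the origin.

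(iv) Write $U_q^{-1/\beta}=rH(\theta)$. Its gradient has argument $\psi=\theta+\arctan(H'/H)$, which increases strictly with $\theta$. Hence the level curves contain no segment, and $H+H''\ge0$ for $\theta\ne0$. As $H$ is $C^1$, local convexity follows. □

## 3. Nested bisectors

Fix $j\ge1$, let $q=q_j$ and $U=U_q$, and fix $0<\tau<\beta^2/(2\beta+1)$. Let $\Sigma$ be the open sector $|\theta|<\pi/j$. Its bounding rays are its *sides*. For $j=1$ it is the slit plane, and the two sides are the banks of the slit. Beyond a side, $U$ always denotes the branch continued across it.

A *petal* is a bounded set $\{x\in\Sigma:g(x)<1\}$, where $g:\Sigma\to(0,\infty)$ is locally convex, positively homogeneous of degree one, and invariant under conjugation. A petal is open, and its intersection with any convex subsector is convex. For petals $A\subset B$, put
$$\operatorname{mid}(A,B):=\{x:\ d(x,A)<d(x,B^c)\}.$$
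Thus $x\in\operatorname{mid}(A,B)$ if and only if some closed disc centred at $x$ lies in $B$ and meets $A$. We call such a disc a *witness*. The operation is increasing in both arguments.

**Theorem 3.1** *There are constants $r_0,C>0$ and petals $K_0\supset K_1\supset\cdots$, with $K_0=\{x\in\Sigma:r<r_0\}$, such that*
$$K_k=\operatorname{mid}(K_{k+1},K_{k-1})\qquad(k\ge1)\tag{3.1}$$
*and, for $x\in K_0$ and $k\ge0$,*
$$U(x)\ge k+Cr^{\tau-\beta}\ \Longrightarrow\ x\in K_k\ \Longrightarrow\ U(x)\ge k-Cr^{\tau-\beta}.\tag{3.2}$$

Two lemmas are needed for the proof.

**Lemma 3.2** *If $A\subset B$ are petals, then $\operatorname{mid}(A,B)$ is a petal lying between them.*

*Proof.* The inclusions, openness and symmetry are clear. Fix a ray in $\Sigma$. There is $c\in(0,1)$ such that $cx\in A$ for all $x\in B$ in a narrow sector about this ray. Witnesses for points of that sector can therefore be chosen with radius at most $(1-c)|x|$.

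After narrowing the sector further, all these discs lie in one convex subsector of $\Sigma$. Convex combinations of them are then witnesses too. So the part of $\operatorname{mid}(A,B)$ in the narrow sector is convex and contains an initial segment of each ray. Its gauge is finite and convex there. □

Choose exponents such that
$$1+\tau<\sigma<\frac{q^2}{2q-1},\qquad \frac\beta q<\mu<\frac q\sigma-1,\qquad a:=\frac\tau\sigma<b<1-\frac1\sigma .\tag{3.3}$$
The bound on $\tau$ makes this possible. For small $\eta>0$, put $\epsilon=\eta^b$ and
$$v_\eta(x):=(1-\eta^a)\max_{D(x,\eta)}U_{q+\epsilon}-\eta^{-\mu},\qquad w_\eta(x):=(1+\eta^a)\min_{D(x,\eta)}U_{q-\epsilon}+\eta^{-\mu}.$$
Call $(x,\eta)$ *admissible* if $x$ lies in $\Sigma$ or on a side, $0<r<r_0$ and $0<\eta<r^\sigma$. Call it *central* if moreover $2r^q\le\eta\le r^\sigma/2$.

**Lemma 3.3** *The following hold when $r_0$ is small.*

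*(i) For admissible pairs, $v_\eta(x)<U(x)<w_\eta(x)$. For $\eta=r^\sigma/2$, both differences are $O(r^{\tau-\beta})$.*

*(ii) For each admissible $(x,\eta)$ there is a central $(x,\eta')$ with $v_{\eta'}(x)\ge v_\eta(x)$ and $w_{\eta'}(x)\le w_\eta(x)$.*

*(iii) Let $(x,\eta)$ be central, and let $f$ be $v_\eta$ or $-w_\eta$. Then $\eta<|y|^\sigma$ on $D(x,\eta)$, and for some $t\le\eta$,*
$$\max_{D(x,t)}f=f(x)+1,\qquad \min_{D(x,t)}f\ge f(x)-1 .$$

*Proof.* All the estimates below are uniform over admissible pairs as $r_0\to0$. By (3.3), $\epsilon\log(1/r)=o(\eta^a)$ and $\eta/r=o(\epsilon)$. Lemma 2.3(i) then shows that both $U-v_\eta$ and $w_\eta-U$ have the form
$$(1+o(1))\,\eta^aU-\epsilon r^{-\beta}\big(\partial_qG+o(1)\big)+\eta^{-\mu}.$$
In a fixed angular neighbourhood of the sides, $-\partial_qG$ is bounded below by a positive constant. Outside it, $\epsilon r^{-\beta}=o(\eta^aU)$. Hence both differences lie between $E(\eta)/C_0$ and $C_0E(\eta)$, for a constant $C_0$ and
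$$E(\eta):=\eta^aU(x)+\eta^br^{-\beta}+\eta^{-\mu}.$$
By (3.3) we also have $r^{-\sigma\mu}=o(r^{\sigma b-\beta})$. So $E(cr^\sigma)=O(r^{\tau-\beta})$ for each fixed $c>0$, which gives (i).

For (ii), fix $c<1/2$ with $(2c)^a\le1/(2C_0^2)$. If $(x,\eta)$ is not central, take $\eta'=cr^\sigma$. When $\eta>r^\sigma/2$, we have $E(\eta')\le((2c)^a+o(1))E(\eta)$. When $\eta<2r^q$, we have $E(\eta)\ge2^{-\mu}r^{-q\mu}$, so that $E(\eta')=o(E(\eta))$. In both cases $C_0E(\eta')\le E(\eta)/C_0$.

The first assertion of (iii) holds because $\eta=o(r)$. For the second we argue as in [1]. Let $M(t)=(1-\eta^a)\max_{D(x,t)}U_{q+\epsilon}-\eta^{-\mu}$. For $t\le\eta$,
$$\max_{D(x,t)}v_\eta=M(\eta+t),\qquad \min_{D(x,t)}v_\eta\ge M(\eta-t).$$
Now $M(2\eta)-M(\eta)=(1+o(1))\eta\rho^{-q}>1$, so we can choose $t$ with $M(\eta+t)=M(\eta)+1$. By Lemma 2.3(iii), $M$ is convex, and hence $M(\eta-t)\ge M(\eta)-1$. The same argument applies to $-w_\eta$. □

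*Proof of Theorem 3.1.* Let $k_0>0$ bound $U$ on $\Sigma\cap\{r\ge r_0/2\}$. Let $\mathcal N$ be the set of decreasing sequences of petals, starting with the given $K_0$, such that
$$v_\eta(x)>k+k_0\ \Longrightarrow\ x\in K_k\ \Longrightarrow\ w_\eta(x)>k\tag{3.4}$$
for all $k\ge0$ and all admissible pairs. It contains the sequence $K_0\cap\{U>k\}$.

For each $k$, the points that (3.4) forces into $K_k$ form an open set meeting every ray of $\Sigma$. Therefore the suprema of the gauges over $\mathcal N$ are finite, and they define a least element of $\mathcal N$.

Define $(TK)_0=K_0$ and $(TK)_k=\operatorname{mid}(K_{k+1},K_{k-1})$ for $k\ge1$. We claim that $T\mathcal N\subset\mathcal N$. By Lemmas 3.2 and 3.3(ii), it suffices to check (3.4) for central pairs and $k\ge1$.

Suppose that $v_\eta(x)>k+k_0$, and take the disc $D(x,t)$ of Lemma 3.3(iii). Then $r<r_0/2$. The disc meets no side, because $v_\eta>0$ on the disc and $v_\eta<0$ on the sides. So it lies in $K_0$. By (3.4) it lies in $K_{k-1}$ and meets $K_{k+1}$. Thus $x\in(TK)_k$.

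Suppose next that $w_\eta(x)\le k$, and take the disc $D(x,t)$ given for $-w_\eta$. Since $w_\eta\le k+1$ on it, a witness for $x\in(TK)_k$ would have radius greater than $t$. It would then contain a point of $K_{k-1}$ where $w_\eta\le k-1$, contrary to (3.4). This proves the claim.

The iterates of $T$ on the least element increase, and their termwise union belongs to $\mathcal N$. It is a fixed point, since a witness for the union is compact and is therefore a witness at a finite stage. Finally, (3.2) follows from (3.4) and Lemma 3.3(i), as $\tau<\beta$. □

## 4. Existence of flat pairs

**Theorem 4.1** *Let $j\ge1$ and $0<\gamma<(q_j-1)^2/(8q_j-4)$. There are compact subsets $S_1,S_2$ of the Euclidean plane, invariant under conjugation, such that $S_1\cap S_2=\{0\}$ and:*

*(i) $\varphi=d_{S_1}+d_{S_2}$ has Lipschitz constant $O(\delta^\gamma)$ on $D(0,\delta)$;*

*(ii) $\varphi(x)/\rho_j(x)^{q_j}\to1$ as $x\to0$.*

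*Proof.* Apply Theorem 3.1 with $\tau=4\gamma$, and let $L_k=\partial K_k$. By (3.2), the sets $\overline{K_k}$ decrease to $\{0\}$. By (3.1),
$$d(x,K_{k+1})=d(x,K_{k-1}^c)\qquad(x\in L_k,\ k\ge1).$$
A point of $L_{k-1}\cap L_k$ therefore lies on $L_{k+1}$, and by induction on all later curves. So it is $0$, and $\overline{K_{k+1}}\setminus\{0\}\subset K_k$.

Let $S_1$ be the union of the $L_k$ with $k$ even and of their rotations by multiples of $2\pi/j$. Define $S_2$ in the same way with $k$ odd. These sets are compact and meet only at $0$. They are invariant under the reflections in both edges of the convex sector $\Sigma^+=\{0\le\theta\le\pi/j\}$. It thus suffices to work in $\Sigma^+$, and nearest points can always be chosen there.

*Step 1: the distances.* For $x\in\overline{K_k}\setminus K_{k+1}$, we claim that
$$\varphi(x)=d(x,L_k)+d(x,L_{k+1}).\tag{4.1}$$
The set $S_l$ containing $L_k$ lies in $K_k^c\cup\overline{K_{k+2}}$, and $d(x,K_{k+2})\ge d(x,K_k^c)$ because $x\notin K_{k+1}$. For $k\ge1$, the other set lies in $\overline{K_{k+1}}\cup K_{k-1}^c$, and $d(x,K_{k+1})\le d(x,K_{k-1}^c)$ because $x\in\overline{K_k}$. For $k=0$, use $S_2\cap\Sigma^+\subset\overline{K_1}$. This proves (4.1).

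In particular, on $L_k$ the function $\varphi$ is the distance to $L_{k+1}$, and also to $L_{k-1}$ if $k\ge1$. If $x'$ is a nearest point to $x\in L_k$ on either of these curves, then
$$\varphi(x')\le|x'-x|=\varphi(x).\tag{4.2}$$

*Step 2: proof of (i).* Let $x\in\overline{K_k}\setminus K_{k+1}$ be near $0$. By (3.2), a displacement of length $O(r^{1+\tau})$ in the direction of $\nabla U(x)$ leads into $K_{k+2}$. Hence both terms of (4.1) are $O(r^{1+\tau})$.

Let $\nu$ be an outer unit normal to $K_k$ at a point $y\in L_k\setminus\{0\}$ near $0$, and put $\nu_0=e^{i\psi(y)}$. We show that
$$|\nu-\nu_0|=O(|y|^{\gamma}).\tag{4.3}$$
For $k=0$ the two vectors coincide. If $\nu\ne\nu_0$, put $s=|y|^{1+3\gamma}$ and $y'=y+s(\nu-\nu_0)/|\nu-\nu_0|$. Then $\langle\nu,y'-y\rangle>0$, so $y'$ is outside $K_k$ or beyond a side. In either case (3.2) gives $U(y')-U(y)\le C'|y|^{\tau-\beta}$. On the other hand, Hölder continuity and homogeneity of $\nabla U$ give
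$$U(y')-U(y)\ge\tfrac12s\,\rho(y)^{-q}|\nu-\nu_0|-C'|y|^{-\beta}(s/|y|)^{4/3}.$$
Since $(s/|y|)^{4/3}=|y|^\tau$, we obtain (4.3).

By (4.1), at almost every $x$ the gradient of $\varphi$ is the difference of two such normals, taken at points within $O(r^{1+\tau})$ of $x$. Thus $|\nabla\varphi(x)|=O(r^\gamma+r^{\tau/3})=O(r^\gamma)$.

*Step 3: the lower bound in (ii).* Every $x$ is within $\varphi(x)=o(r)$ of one of the curves. By (i), it is enough to prove (ii) for points $x\in L_k$ tending to $0$. Put $m=\lceil r^{\tau/2-\beta}\rceil$, so that $mr^q=o(r)$ and $r^{\tau-\beta}=o(m)$.

By (4.2), there is $y\in L_{k+m}$ with $|y-x|\le m\varphi(x)$. We may assume $\varphi(x)\le\rho(x)^q$, and then (3.2) gives
$$(1-o(1))\,m\le U(y)-U(x)\le(1+o(1))\,\rho(x)^{-q}\,m\varphi(x).$$

*Step 4: the upper bound in (ii).* We may assume that $x/r$ converges to some $\xi$.

*Case 1: $\xi$ is not on the side.* Then $kr^\beta\to U(\xi)>0$ and $m=o(k)$. Fix a closed convex sector $W\subset\Sigma\cup\{0\}$ with $\xi$ in its interior, and an outer unit normal $\nu$ to $K_k$ at $x$. For $k-m\le l\le k$, let $s_l$ be the maximum of $\langle\nu,\cdot\rangle$ on $\overline{K_l}\cap W$, attained at $y_l$, with $y_k=x$.

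By (3.2), the sets $r^{-1}(\overline{K_l}\cap W)$ converge, uniformly in $l$, to $\{0\}\cup\{y\in W:U(y)\ge U(\xi)\}$. By (4.3) and Lemma 2.3(iv), it follows that $y_l=x+o(r)$ and $y_l\in L_l$.

The disc $D(y_l,\varphi(y_l))$ lies in $\overline{K_{l-1}}\cap W$ and meets $\overline{K_{l+1}}$. Therefore
$$\varphi(x)\le s_{k-1}-s_k\le\varphi(y_{k-1})\le s_{k-2}-s_{k-1}\le\cdots,$$
and $m\varphi(x)\le s_{k-m}-s_k$. By (3.2), $K_k\cap W$ can be reached from $y_{k-m}$ within the distance $(1+o(1))m\rho(x)^q$. Hence $\varphi(x)\le(1+o(1))\rho(x)^q$.

*Case 2: $x$ is on the side.* Along the side, $\varphi$ is the distance to the convex set $K_1\cap\Sigma^+$ and vanishes at $0$. So it is nondecreasing in $r$.

Fix a small $\varepsilon>0$, and choose $x'$ on some $L_l$ within $o(r)$ of $(1+\sqrt\varepsilon)e^{-i\varepsilon}x$. Then $l=O(\varepsilon r^{-\beta})$, and Case 1 applies to $x'$. Using (4.2) $l$ times, we find $x''\in L_0$ with $\varphi(x'')\le\varphi(x')$ and $|x''-x'|\le l\varphi(x')=O(\varepsilon r)$. The implied constants do not depend on $\varepsilon$. So $x''$ is on the side and $|x''|\ge r$. Consequently $\varphi(x)\le(1+o(1))\rho(x')^q$, and we let $\varepsilon\to0$.

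*Case 3: $\xi$ is on the side.* From $x$, follow an outer normal of $K_k$ until it meets $L_{k-1}$, and repeat until $L_0$ is reached. By (4.3), within a fixed small multiple of $r$ from $x$, each step reduces the distance to the side by at least half its length. The whole path therefore has length $o(r)$.

If a step goes from $y\in L_l$ to $y'\in L_{l-1}$, convexity gives $\varphi(y')=|y'-y|\ge\varphi(y)$. Now apply Case 2 to the end point. □

**Corollary 4.2** *a) Let $X$ be a Hilbert space of dimension at least two, and let $j,\gamma$ be as in Theorem 4.1. There are two closed sets with intersection $\{0\}$, and $C>0$, such that near $0$*
$$C^{-1}\|x\|^{q_j}\le\varphi(x)\le C\|x\|^{q_j},\qquad \|x^*\|\le C\|x\|^\gamma\quad\text{for all }x^*\in\partial^F\varphi(x).$$
*In particular, $(\mathfrak F)$ can hold with any prescribed polynomial rate.*

*b) A Banach space contains a flat pair if the Euclidean plane is an isometric quotient of it. Every Banach space of dimension at least two has an equivalent norm with this property.*

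*Proof.* For a), fix a unit vector $e$ and put $Q(x)=\langle e,x\rangle+i\|x-\langle e,x\rangle e\|$. This map is $1$-Lipschitz and preserves norms. Each $x$ lies in a half-plane which $Q$ maps isometrically onto the upper half-plane. Hence $d(x,Q^{-1}(S_l))=d(Q(x),S_l)$, and Theorem 4.1 applies. The bound on $\gamma$ tends to infinity with $j$.

For b), the same identity holds for a quotient map $Q$. For the last assertion, split off a two-dimensional subspace and renorm $X$ as $\mathbb R^2\oplus_2Y$. □

## 5. Necessary conditions on the leading term

**Theorem 5.1** *Let $\Phi:\mathbb C\setminus\{0\}\to(0,\infty)$ be continuous and positively homogeneous of degree $q$. The following are equivalent:*

*1) There are two closed subsets of the Euclidean plane, flat at $0$, with $\varphi(x)/\Phi(x)\to1$ as $x\to0$;*

*2) For some integer $j\ge1$, some $c>0$ and some $\alpha\in\mathbb R$, one has $q=q_j$ and $\Phi(x)=c\,\rho_j(e^{i\alpha}x)^{q_j}$.*

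Rotating and dilating the sets of Theorem 4.1 gives 2) ⇒ 1). Assume 1) from now on. Then $q>1$. Write $d_l=d_{S_l}$, and work in a punctured disc about $0$ where $\varphi$ is positive and $\frac1{100}$-Lipschitz.

If $x\notin S_1\cup S_2$ and the unit vector $e_l$ points to a nearest point of $S_l$, then $-(e_1+e_2)$ is a Fréchet supergradient of $\varphi$ at $x$. Hence
$$|e_1+e_2|\le\tfrac1{100}.\tag{5.1}$$

Let $N(x)\subset\mathbb R/\pi\mathbb Z$ be the set of directions of the lines from $x$ to its nearest points in $S_l$, for those $l$ with $d_l(x)\ge\varphi(x)/2$. The map $N$ is upper semicontinuous. Call $x$ a *defect* if $\operatorname{diam}N(x)\ge1/10$. The defects form a closed subset of the punctured disc.

The *index* of a continuous line field along a closed curve is its total turning divided by $2\pi$. Off the defects, a partition of unity gives a continuous line field within $1/10$ of every element of $N(x)$. Any two such fields are homotopic, so the index of $N$ is well defined.

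**Lemma 5.2** *On an open disc without defects there is a continuous function $u$, called a phase, such that $d(u,2\mathbb Z)=d_1/\varphi$ and $u-k$ takes both signs near each point where $u=k\in\mathbb Z$. It is unique up to sign and even integers, and it is locally Lipschitz with $|\nabla u|\le(1+|\nabla\varphi|)/\varphi$ almost everywhere. If $u(x)\in\mathbb Z$ and $D(x,2\varphi(x))$ lies in the disc, there are points $x^\pm$ with*
$$u(x^\pm)=u(x)\pm1,\qquad \varphi(x^\pm)\le|x^\pm-x|=\varphi(x).\tag{5.2}$$

*Proof.* Let $p\in S_1$ not be a defect. For points near $p$, all directions to nearest points of $S_2$ are within $1/10$ of $\pm e$, for one unit vector $e$. Let $d^\pm$ be the distance to $\{y\in S_2:\pm\langle e,y-p\rangle\ge0\}$.

Starting from a point of $S_1$, the function $d_2=\varphi-d_1$ cannot increase at a rate greater than $1/100$. So $d^+=d^-$ on $S_1$ near $p$. Conversely, by (5.1), nearby points with $d^+=d^-$ belong to $S_1$. Near $p$, the function $d^--d^+$ increases strictly in the direction $e$. Thus $S_1$ is locally a continuous graph, and the same holds for $S_2$.

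Local phases are obtained by reflecting $d_1/\varphi$ about the value $0$ or $1$ on one side of the graph. They are unique up to the stated changes, so they continue over the disc. The gradient bound is that of $d_1/\varphi$.

Let $u(x)=k$, say with $x\in S_1$, and take $y$ near $x$ with $k<u(y)<k+1$. On the segment from $y$ to a nearest point of $S_2$, the distance $d_2$ decreases at unit rate, so $d_1$ increases. The segment therefore ends where $u=k+1$. Letting $y\to x$ gives $x^+$, and $x^-$ is found in the same way. □

Consider a continuous line field on the complement of a closed discrete set $Z$. The *fibre* of $x$ is the component containing $x$ of the line of the field through $x$, with $Z$ removed. Call the field *straight* if it is constant along each fibre. Distinct fibres are then disjoint.

**Lemma 5.3** *Let a straight field be given. For $p\in Z$, let $F(p)$ be the set of unit directions of the fibres issuing from $p$, and let $|F(p)|$ be its length. The index at $p$ equals $|F(p)|/2\pi$, and these indices add up to at most $1$.*

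*Proof.* In a small disc about $p$, the fibres are radii or chords missing $p$. The set $F(p)$ is closed. Approach $p$ along a ray whose direction is outside $F(p)$. The chords through these points subtend arcs disjoint from $F(p)$, and a subsequence of them converges to a diameter whose two radii lie in fibres. So each component of the complement of $F(p)$ is an open half-circle.

Along such a half-circle close to $p$, the chords are nearly parallel to the bounding diameter, and the total turning is zero. Along $F(p)$ the field is radial. This gives the formula.

All but countably many fibres issuing from $p$ are full half-lines. If $F(p)$ and $F(p')$ shared an arc for some $p'\ne p$, two such half-lines would cross. Hence the lengths add up to at most $2\pi$. □

We first magnify at the scale $\varphi$. The limiting distance functions are submetries onto an interval. These are studied in general in [8], and we prove the little that we need.

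**Lemma 5.4** *Let $x_n\to0$, $x_n\ne0$, and use the coordinate $(x-x_n)/\varphi(x_n)$. Along a subsequence, $N$ converges locally uniformly to a straight field, off a set $Z$ of at most two points, each of index at least $1/2$. If every bounded set is eventually free of defects, then the field is constant, and suitably normalized phases converge to an affine function with unit gradient parallel to it.*

*Proof.* By flatness, a subsequence of the rescaled sets converges to closed sets $A_1,A_2$ with $d_{A_1}+d_{A_2}\equiv1$. Limits of nearest points are nearest points. As in (5.1), a point outside $A_1\cup A_2$ has a unique nearest point in each set, and it lies on the segment joining them.

Let $p\in A_1$ and $V=\{e:|e|=1,\ p+e\in A_2\}$. Each $e\in V$ is a Fréchet normal to $A_1$ at $p$. Conversely, for a unit Fréchet normal $e$ we have $d_{A_2}(p+te)=1-t+o(t)$. The derivative of $d_{A_2}$ at $p$ in the direction $e$ is $-\max_{e'\in V}\langle e,e'\rangle$, so $e\in V$.

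Thus $V$ is the set of unit vectors of a closed convex cone. It lies in no open half-plane bounded by a line through $0$, because $p$ maximizes $d_{A_2}$. The cone is therefore a line, a half-plane or the plane. The same holds at points of $A_2$.

Let $Z$ be the set of points where the cone is not a line. The corresponding open unit half-discs at distinct points of $Z\cap A_l$ are disjoint, so $Z$ is closed and discrete. Off $Z$, the nearest points determine a single direction. The resulting field is continuous and straight, and $N$ converges to it. Lemma 5.3 gives the assertions about $Z$.

If there are eventually no defects, all indices vanish and $Z=\emptyset$. The fibres are then parallel lines, so $A_1$ and $A_2$ consist of alternate parallel lines at unit distance. By (5.2), the limiting phase is affine. □

At larger scales we use two published results. A continuous function satisfying the conclusion of Lemma 2.2 is a viscosity solution of $\langle D^2v\,\nabla v,\nabla v\rangle=0$ ([5], [4, Section 4]). In a planar domain, every such solution is $C^1$ (Savin [11]).

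**Lemma 5.5** *Let $x_n\to0$, $R_n\to0$ and $h_n/R_n\to0$, and use the coordinate $y=(x-x_n)/R_n$. Let $O$ be an open set whose compact subsets are eventually free of defects, and on which $\varphi/h_n$ converges locally uniformly to a continuous $h>0$. Along a subsequence, the functions $(h_n/R_n)u$ converge locally, up to signs and additive constants, to $C^1$ functions $v$ with the following properties.*

*a) $|\nabla v|=1/h$, and each $y\in O$ is an interior point of an integral curve of $\nabla v$ on which $h\le h(y)$.*

*b) If $h\equiv1$, these curves are segments. If also $O=\mathbb C$, then $v$ is affine.*

*c) Along each circle in $O$, the line field spanned by $\nabla v$ has the same index as $N$, for large $n$.*

*Proof.* Lemma 5.2 and Ascoli's theorem give local limits with $|\nabla v|\le1/h$. Start at a point of $S_1\cup S_2$ nearest to $y$, and iterate (5.2) in both directions. Traverse each step in the time $h_n/R_n$. A subsequence of these polygons converges to a curve $\zeta$ such that, for small $|t|$,
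$$\zeta(0)=y,\qquad v(\zeta(t))=v(y)+t,\qquad |\zeta'|\le h(\zeta)\le h(y).$$
So Lemma 2.2 applies, and $v$ is $C^1$. The equality $\langle\nabla v,\zeta'\rangle=1$ now forces $|\nabla v|=1/h$ and $\zeta'=h^2\nabla v$. This proves a).

If $h\equiv1$, then $\zeta$ is locally an isometry, hence a segment. A straight field on the whole plane is constant. This proves b).

For c), let $x$ run over the circle, viewed in the original coordinates. Let $P(x,s)$ be the mean of $\nabla u$ over $D(x,s)$. It is defined up to sign. By the divergence theorem, it is continuous in $(x,s)$ and under uniform convergence of $u$.

There is $c>0$ such that $P(x,s)\ne0$ for $h_n\le s\le cR_n$ and large $n$. Otherwise $P$ would vanish along a sequence with $s=o(R_n)$. Magnify by $1/s$ about those points, and use Lemma 5.4 if $s/h_n$ is bounded, or b) if it tends to infinity. In both cases the limit is affine and nonconstant, a contradiction.

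For $s=h_n$, the direction of $P$ is close to $N(x)$ by Lemma 5.4. For $s=cR_n$ with $c$ small, it is close to that of $\nabla v$. Varying $s$ gives the required homotopy. □

*Proof of Theorem 5.1, 1) ⇒ 2). Step 1: defects are sparse.* A *cluster* is a component of the union of the open discs of radius $\varphi(x)$ centred at the defects $x$. Its index is the index of $N$ along a cycle enclosing its defects and no others. Lemma 5.4 gives two facts sufficiently close to $0$:

- Each cluster has diameter at most $5\varphi(x)$, for any of its defects $x$, and index at least $1/2$.
- For each fixed $M$, the disc $D(x,M\varphi(x))$ meets at most two clusters.

We claim that, for some $c>0$, the disc $D(x,c|x|)$ meets at most two clusters whenever $x$ is near $0$. If not, there are discs $D(x_n,R_n)$ meeting three clusters, with $x_n\to0$ and $M_n:=(|x_n|/R_n)^{1/2}\to\infty$.

Keep $M_n$ fixed. If a disc of radius $R_n/2$ centred within $M_nR_n$ of $x_n$ meets three clusters, replace $D(x_n,R_n)$ by it, and repeat. The centre moves by $o(|x_n|)$ in total. By the second fact, the process stops, and the final discs satisfy $R_n/\varphi(x_n)\to\infty$.

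In the coordinate $(x-x_n)/R_n$, each bounded set now meets a bounded number of clusters, and their diameters tend to zero. A subsequence of the sets of defects thus converges to a closed discrete set. Since $\varphi/\Phi\to1$, Lemma 5.5 applies on its complement, with $h_n=\varphi(x_n)$ and $h\equiv1$. It gives a straight field of total index at least $3/2$. This contradicts Lemma 5.3.

*Step 2: a homogeneous limit.* Magnify about $0$, with any $R_n\to0$ and $h_n=R_n^q$. By Step 1, a subsequence of the sets of defects converges to a closed discrete subset $Z$ of $\mathbb C\setminus\{0\}$. Lemma 5.5 applies off $Z$ with $h=\Phi$. The resulting line field has positive index at each point of $Z$.

Let $E=\{0\}\cup\{\Phi\le1\}$. Suppose that $x$ is a nearest point in $E$ to some $y\notin E$. Then $tx$ is a nearest point in $tE$ to $ty$. By Lemma 5.5 a), $\nabla v(tx)$ is perpendicular to $y-x$ for every $t>0$ with $tx\notin Z$.

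Such points $x$ are dense in $\partial E$. By continuity, the line field is constant along every ray from $0$. It therefore extends continuously across $Z$, which forces $Z=\emptyset$.

Now continue $v$ to the universal cover of $\mathbb C\setminus\{0\}$. Its gradient is homogeneous of degree $-q$. Since $q>1$, after adding a constant we have $v=r^{-\beta}g(\theta)$, with $g\in C^1(\mathbb R)$.

*Step 3: the arches.* The set $\{g'=0\}$ has empty interior. Otherwise the curves in Lemma 5.5 a) would be radial in some sector, and $\Phi$ has no local maximum along a ray.

Let $J$ be a component of $\{g'\ne0\}$. Over $J$, the integral curves of $\nabla v$ solve $d\log r/d\theta=-\beta g/g'$, so exactly one passes through each point. Along such a curve, the continuous function $\Phi$ has a local maximum at every point, and so is constant. Thus $\partial E$ is an integral curve over $J$, and $|\nabla v|=1$ on it.

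Parametrize this curve by the arc length $s=-v$, so that $x'=-\nabla v$. Euler's identity gives $\langle x,x'\rangle=\beta v=-\beta s$. Hence
$$|x(s)|^2=A-\beta s^2$$
for a constant $A>0$. After dilating the curve and its arc length, we may take $A=\kappa^{-2}$. The tangent is not radial, which means that $|s|<1/\beta$.

The equation $r^2\theta'^2=1-r'^2$ determines the curve up to rotation and reflection. By (2.1), the arch satisfies the same equations, with $s=-\beta^{-1}\cos\kappa\psi$. So the curve is part of an arch, and $J$ is bounded. At the ends of $J$ the tangent becomes radial, so it is a whole arch, and $J$ has length $\omega$.

These intervals all have length $\omega$ and their union is dense, so their closures tile $\mathbb R$. Adjacent arches share an end, and hence have the same size. Their ends are exactly the points of $\partial E$ near which the distance to $0$ is least. As $\Phi$ is single valued, $2\pi=j\omega$ for some integer $j\ge1$. Therefore $q=q_j$, and $\partial E$ is a rotated and dilated copy of the epicycloid $\{\rho_j=1\}$. □

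**Remark 5.6** Theorem 5.1 classifies homogeneous leading terms for two sets in the Euclidean plane. We have not proved that every flat pair there has such a term, and we do not classify leading terms for more sets or in higher dimensions. Nor do we know whether flat families exist for every norm on a space of dimension at least two.
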